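# Dating Multiple Structural Changes with the Group Fused Lasso: An Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dating of an unknown number $m^0$ of breaks in a linear regression with strongly mixing data. The group fused Lasso may report one break as a cluster of jumps, and we date the break by the interquartile mean of that cluster. Under moment, spacing and tuning conditions, this estimator recovers $m^0$ and dates each break at the oracle rate. Suppose further that second moments are stable within regimes, and that either the breaks shrink fast enough or the model is a Gaussian mean shift. Then the largest standardized dating error is at most $(4+o_P(1))\log m^0$ as $m^0\to\infty$. In Gaussian regression no estimator has a smaller constant, while least squares and the posterior mean have a constant of at least 8 even when the coefficients are known. The procedure uses no estimate of the long-run variance. At a shrinking break across which second moments do not change, its limiting variance is $664/27\approx24.6$, against 26 for least squares.

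**JEL Classification:** C13, C22

**Key Words:** Change point; Group fused Lasso; Large deviations; Minimax constant; Structural change

## 1 Introduction

Least squares has long been the standard way to date structural changes. For a fixed number of breaks, Bai (1997) and Bai and Perron (1998) show that a break of size $J$ is located with error $O_P(J^{-2})$, and they give the limiting distribution for shrinking breaks. Building on Harchaoui and Lévy-Leduc (2010), Qian and Su (2014, QS hereafter) replace the search over partitions by a convex problem, the group fused Lasso (GFL). Their main result, Theorem 3.1, bounds the largest dating error by a sequence $T\delta_T$ when there are $O(\log T)$ breaks.

That theorem leaves three issues open. First, it assumes that the GFL returns the correct number of breaks. QS propose an information criterion for this purpose, but Zhang (2019) observes that the selected penalty is not known to satisfy the conditions of the theorem. Rojas and Wahlberg (2014) show that false jumps can persist even in the scalar case. Second, $T\delta_T$ depends on the penalty and on the smallest break, and it is a power of $T$ when only finitely many moments exist. Third, it does not say how small the largest error can be. For mean shifts, Cho and Kirch (2022) and Verzelen et al. (2023) reach the optimal order $J^{-2}\log m^0$ by other methods, but they do not determine the constant.

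This paper treats the surplus jumps of the GFL as information. Near a break, the fitted coefficient travels from the old value to the new one in several steps. We record the date at which each fraction of the journey is completed, and average these dates over the fractions between $1/4$ and $3/4$.

Under mixing, moment, spacing and tuning conditions, we show that this estimator finds the number of breaks and dates each at the rate $J^{-2}$. Our main theorem also requires stable second moments within regimes, and either sufficiently small breaks or a Gaussian mean shift. It gives
$$\max_{j\le m^0}\frac{|\tilde T_j-T_j^0|}{v_j}\le(4+o_P(1))\log m^0\qquad\text{as }m^0\to\infty,$$
where $v_j$ is the usual noise-to-signal ratio of break $j$. In Gaussian regression the constant 4 is optimal, and the least squares and posterior mean dates cannot do better than 8. The theorem covers arbitrary break-specific tolerances with the same estimator. We also find the limiting law at a shrinking break across which second moments do not change.

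Several strands of earlier work are related. Chan et al. (2014) prune the group Lasso breaks with an information criterion. Lin et al. (2017) and Zhang (2019) filter the fused Lasso fit, and our counting step is a filter of their kind. Zhang (2019) also gives pointwise error bounds in the sequence model. Ghoshal et al. (2026) derive the limit of the scalar fit away from the breaks. Each level set of a scalar total variation fit solves a binary problem (Chambolle and Darbon, 2009), and our Lemma A.4 rests on an approximate version of this fact for vector coefficients.

The large-deviation minimax problem for one change point was studied by Korostelev (1997) and Puhalskii and Spokoiny (1998). Our minimax lower bound uses a classical two-point argument, for which we claim no novelty. The contribution is that a simple functional of the GFL attains it, for many breaks and without a likelihood. Under squared error loss the benchmark is the posterior mean (Ibragimov and Has'minskii, 1981; Rubin and Song, 1995; Casini and Perron, 2022), and we do not improve on it under that loss.

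Section 2 defines the estimator, Section 3 states its properties, and Section 4 concludes. The proofs are in the appendix.

NOTATION. $\|\cdot\|$ is the Frobenius norm, $\mu_{\min}$ the smallest eigenvalue, and $x^+=\max(x,0)$. The letter $B$ denotes an interval of dates and $|B|$ its length. Positive constants $C$ may change from line to line and do not depend on $T$ or on the break considered. We abbreviate "with probability approaching one" to w.p.a.1.

## 2 Penalized Estimation and Averaging of the Estimated Breaks

### 2.1 The model

The data satisfy
$$y_t=x_t'\beta_t^0+u_t,\qquad t=1,\dots,T,$$
where $x_t\in\mathbb R^p$ with $p$ fixed. We have $\beta_t^0=\alpha_j^0$ for $T_{j-1}^0\le t<T_j^0$ and $j=1,\dots,m^0+1$, with $T_0^0=1$ and $T_{m^0+1}^0=T+1$. Put
$$d_j=\alpha_{j+1}^0-\alpha_j^0,\qquad J_j=\|d_j\|,\qquad I_j^0=T_j^0-T_{j-1}^0,$$
and let $J_{\min}$, $J_{\max}$ and $I_{\min}$ be the corresponding extremes. All these quantities, and the law of the data, may depend on $T$.

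### 2.2 From the GFL fit to break dates

Let $\{\hat\beta_t\}$ be any minimizer of the QS criterion
$$\frac1T\sum_{t=1}^T(y_t-x_t'\beta_t)^2+\lambda\sum_{t=2}^T\|\beta_t-\beta_{t-1}\|,$$
and write $\Lambda=T\lambda/2$. Choose an integer $h$, a threshold $\omega>0$ and a fixed trimming fraction $\varrho\in(0,1/2)$. The leading choice is $\varrho=1/4$.

*Counting.* Split the set
$$\{t:\ h<t\le T-h,\ \|\hat\beta_{t+h}-\hat\beta_{t-h}\|>\omega\}$$
into clusters at every gap longer than $4h$. Let $\tilde m$ be the number of clusters. For cluster $j$, let $a_j$ be its first point minus $h$ and $b_j$ its last point plus $h$.

*Dating.* With $\hat d_j=\hat\beta_{b_j}-\hat\beta_{a_j}$, define for $c\in(0,1)$
$$\hat\tau_j(c)=\min\{t>a_j:\ \hat d_j'(\hat\beta_t-\hat\beta_{a_j})\ge c\|\hat d_j\|^2\}.$$
When $\hat d_j\ne0$, each $\hat\tau_j(c)$ is one of the GFL break dates. Our estimator $\tilde T_j$ is the integer nearest to
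$$\bar T_j=\frac1{1-2\varrho}\int_\varrho^{1-\varrho}\hat\tau_j(c)\,dc .\tag{2.1}$$
Thus $\bar T_j$ is a weighted average of GFL break dates, and both steps take $O(T)$ operations given the fit. Finally, $\tilde\alpha_j$ is the OLS estimator on $[\tilde T_{j-1},\tilde T_j)$, where $\tilde T_0=1$ and $\tilde T_{\tilde m+1}=T+1$.

## 3 Asymptotic Properties

### 3.1 Consistency

We begin with three assumptions.

**Assumption A1.** (i) $\{(x_t,u_t)\}$ is strongly mixing with $\alpha(k)\le C\rho^k$ for some $\rho<1$, and $E(x_tu_t)=0$.

(ii) One of the following holds uniformly in $t$ and $T$:

(a) $E\|x_t\|^{4q}+E|u_t|^{4q}\le C$ for some $q>1$;

(b) $E\exp(c\|x_t\|^{2\gamma})+E\exp(c\|x_tu_t\|^\gamma)\le C$ for some $c,\gamma\in(0,\infty)$.

Put $\nu_T=T^{1/(2q)}(\log T)^3$ in case (a) and $\nu_T=(\log T)^{1+1/\gamma}$ in case (b). In case (b), $q$ below denotes any number larger than one.

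**Assumption A2.** There are constants $\underline c>0$ and $\ell_0$ such that $\mu_{\min}(\sum_{t\in B}Ex_tx_t')\ge\underline c|B|$ whenever $|B|\ge\ell_0$.

**Assumption A3.** $J_{\max}+\omega=O(1)$, $I_{\min}\ge10h$, $\omega\le J_{\min}/2$, and
$$\frac{\sqrt{h\log T}+\nu_T}{\Lambda}\to0,\qquad\frac{\Lambda}{h\omega}\to0 .$$
The conditions on $J_{\min}$ and $J_{\max}$ are void if $m^0=0$.

A1 is the corresponding assumption of QS, with $\gamma$ finite. A2 is stronger than theirs because $\ell_0$ is fixed. This excludes long uninformative stretches next to a break.

For bounded breaks, tuning constants satisfying A3 exist whenever
$$I_{\min}J_{\min}^2/\log T\to\infty\qquad\text{and}\qquad I_{\min}J_{\min}/\nu_T\to\infty .\tag{3.1}$$
One may take $h=\lfloor I_{\min}/10\rfloor$, $\omega=J_{\min}/2$, and $\Lambda$ equal to the geometric mean of $\sqrt{h\log T}+\nu_T$ and $h\omega$. Assumptions A2(ii) and A3(i)–(ii) of QS imply (3.1). We drop their requirement $m^0=O(\log T)$, but unlike them we bound $\lambda$ from below.

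**Theorem 3.1** *Under Assumptions A1–A3:*

*(i)* $P(\tilde m=m^0)\to1$.

*(ii)* $\tilde T_j-T_j^0=O_P(J_j^{-2})$ *for every deterministic sequence of indices* $j$, *and*
$$\max_{j\le m^0}\frac{|\tilde T_j-T_j^0|}{J_j^{-2}\log T+J_j^{-1}\nu_T}=O_P(1).$$

*(iii) For every deterministic sequence of indices* $j$, $\tilde\alpha_j-\alpha_j^0=O_P((I_j^0)^{-1/2})$. *Moreover,* $\tilde\alpha_j$ *differs by* $o_P((I_j^0)^{-1/2})$ *from the OLS estimator on the true regime.*

Nothing is assumed about the number of jumps in the GFL fit, and $\lambda$ does not enter the rates. The uniform bound in (ii) is $o(T\delta_T)$ for every sequence $\delta_T$ allowed by QS.

### 3.2 The largest dating error

An exact constant requires two further assumptions.

**Assumption A4.** There are symmetric matrices $\Psi_j,\Phi_j$ with eigenvalues bounded away from zero and infinity, and a fixed bounded function $\psi(n)\to0$, such that for every interval $B$ within regime $j$
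$$\Big\|\frac1{|B|}\sum_{t\in B}Ex_tx_t'-\Psi_j\Big\|+\Big\|\frac1{|B|}\mathrm{Var}\Big(\sum_{t\in B}x_tu_t\Big)-\Phi_j\Big\|\le\psi(|B|).$$

**Assumption A5.** One of the following holds:

(a) $\sum_{j\le m^0}J_j^\varsigma\to0$ for some $\varsigma\in(0,2q-2)$;

(b) $x_t=1$ and the $u_t$ are i.i.d. $N(0,\sigma^2)$.

A4 holds if $(x_t,u_t)$ is stationary within regimes, with nondegenerate second moments and long-run variances. A5(a) is a shrinking-break condition. It holds if $m^0=O(\log T)$ and $J_{\max}=O(T^{-b})$ for some $b>0$. Under A1(ii.b), such breaks may be polynomially many. A5(b) allows breaks of fixed size.

Define
$$v_j=\max_{i\in\{j,j+1\}}\frac{d_j'\Phi_id_j}{(d_j'\Psi_id_j)^2},\qquad\vartheta=2\varrho(1-2\varrho).$$
Then $v_j$ is of exact order $J_j^{-2}$. The largest value of $\vartheta$ is $1/4$, attained at $\varrho=1/4$.

**Theorem 3.2** *Under Assumptions A1–A5, for every* $\epsilon>0$ *there is a constant* $C_\epsilon$ *such that, for all deterministic tolerances* $r_1,\dots,r_{m^0}>0$,
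$$P\big(\tilde m=m^0\text{ and }|\tilde T_j-T_j^0|\le(1+\epsilon)r_j\text{ for all }j\big)\ge1-C_\epsilon\sum_{j=1}^{m^0}e^{-\vartheta r_j/v_j}-o(1).$$
*The* $o(1)$ *term does not depend on the tolerances. In particular, if* $\varrho=1/4$ *and* $m^0\to\infty$, *then*
$$\max_{j\le m^0}|\tilde T_j-T_j^0|/v_j\le(4+o_P(1))\log m^0 .$$

Informally, $\hat\tau_j(c)$ behaves like the location of the maximum of a random walk with drift. Integrating over $c$ turns these locations into a difference of two maximal values. Each has an exponential tail with rate $2\varrho$, and division by $1-2\varrho$ gives the exponent $\vartheta$.

### 3.3 Lower bounds

By the *Gaussian model* we mean the following. The $x_t$ are i.i.d. with $Ex_tx_t'=\Psi$ positive definite and $E\|x_t\|^4<\infty$. The $u_t$ are i.i.d. $N(0,\sigma^2)$ and independent of the regressors. These laws are fixed, and $J_{\max}=O(1)$. In this model $v_j=\sigma^2/(d_j'\Psi d_j)$. Let $\mathcal Q$ be the standard normal upper tail function.

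**Theorem 3.3** *Consider the Gaussian model with* $m^0$, *the coefficients and* $\sigma$ *known.*

*(i) Fix reference dates* $T_j^*$ *whose regimes have length at least* $12h$, *and tolerances* $0<r_j\le h-1$. *For every estimator* $(\check T_j)$ *there are true dates with* $|T_j^0-T_j^*|\le r_j+1$ *such that*
$$P\big(|\check T_j-T_j^0|\le r_j\text{ for all }j\big)\le\exp\Big\{-\sum_{j=1}^{m^0}\mathcal Q\Big(\sqrt{(r_j+1)/(2v_j)}\Big)\Big\}.$$

*(ii) Suppose* $m^0\to\infty$, $I_{\min}\ge10h$ *and* $hJ_{\min}^2/\log m^0\to\infty$. *Let* $\check T_j$ *be the least squares date on the window* $[T_j^0-h,T_j^0+h]$, *or the posterior mean under the uniform prior on that window. Then for every* $\epsilon>0$, *w.p.a.1,*
$$\max_{j\le m^0}|\check T_j-T_j^0|/v_j>(8-\epsilon)\log m^0 .$$

For every $\epsilon>0$, the $j$-th summand in (i) is at least a positive constant times $\exp\{-(1+\epsilon)r_j/(4v_j)\}$. Taking $r_j=(4-\epsilon')v_j\log m^0$ shows that the constant 4 in Theorem 3.2 cannot be lowered.

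More is true in the Gaussian model under A1–A5. Suppose some estimator meets tolerances $r_j$ w.p.a.1, uniformly over the dates in (i). Then $\sum_j\exp\{-(1+\epsilon)r_j/(4v_j)\}\to0$. By Theorem 3.2, our estimator with $\varrho=1/4$ then meets the tolerances $(1+\epsilon)^2r_j$, although it uses neither $r_j$ nor $v_j$. Equal tolerances give the corresponding statement for the unstandardized largest error, with breaks of unequal size.

### 3.4 Limiting distribution of the estimated dates

Let $W$ be a two-sided standard Brownian motion, and put
$$\mathcal M(c)=\sup_{s\in\mathbb R}\{W(s)+cs-s^+\},\qquad\Xi_\varrho=\frac{\mathcal M(1-\varrho)-\mathcal M(\varrho)}{1-2\varrho}.$$

**Theorem 3.4** *Suppose Assumptions A1–A4 hold. Along a deterministic sequence of indices* $j$, *suppose* $J_j\to0$, $\Psi_{j+1}-\Psi_j\to0$ *and* $\Phi_{j+1}-\Phi_j\to0$. *Then*
$$(\tilde T_j-T_j^0)/v_j\xrightarrow{d}\Xi_\varrho.$$
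*The limit is symmetric,* $P(|\Xi_\varrho|>x)\le e^{-\vartheta x}$ *for* $x\ge0$, *and*
$$E\,\Xi_\varrho^2=\frac1{\varrho^2}\Big\{\frac1{(1-\varrho)^3}-\frac1{1-\varrho}+\frac12\Big\}.$$

As $\varrho\to1/2$ the variance tends to 26, the value for least squares. It is $664/27\approx24.6$ at $\varrho=1/4$. At $\varrho=1/3$ it is $171/8\approx21.4$, and Theorem 3.2 gives the constant $4.5$. Both choices therefore improve on least squares in variance and in the largest error. The posterior mean has the smaller limiting variance $16\zeta(3)\approx19.2$. However, it needs the noise level and is subject to Theorem 3.3(ii).

## 4 Conclusion

Averaging the jumps of the GFL removes the need to assume that their number is correct. Under A1–A5, the interquartile mean also attains the Gaussian minimax constant for the largest dating error, which is at most half the constant of least squares.

The results have three limitations. We give admissible ranges for $(\lambda,h,\omega)$, but no data-driven choice. Outside the Gaussian mean-shift model, the constant is established only for shrinking breaks. Finally, optimality refers to Gaussian errors, and a method that exploits a known non-Gaussian law may do better.

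# APPENDIX

## A Technical Lemmas

Let $\zeta_t$ be centered real variables with the mixing rate in A1 and $E|\zeta_t|^{2q}\le C$, and let $S_k=\sum_{t\le k}\zeta_t$. The centered entries of $x_tu_t$ and $x_tx_t'$ are of this kind, in either direction of time. We use four published facts.

**(F1)** $E\max_{k\le n}S_k^2\le Cn$ (Rio, 2017, Theorem 3.1).

**(F2)** If $|\zeta_t|\le M$ and $n\ge2$, then
$$P(|S_n|\ge x)\le2\exp\Big\{-\frac{x^2}{C(n+M^2+xM\log^2n)}\Big\}$$
(Merlevède et al., 2009, Theorem 2). The variance term there is bounded by Davydov's inequality.

**(F3)** If $P(|\zeta_t|>x)\le\exp\{1-(x/C)^\gamma\}$ for all $x>0$, then for $n\ge4$ and $x\ge3$
$$P(|S_n|\ge x)\le n\exp\{-x^{\gamma/(1+\gamma)}/C\}+2\exp\{-x^2/(Cn)\}$$
(Merlevède et al., 2011, Theorem 1).

**(F4)** Let $X$ take values in an interval of length $L$, and let $\mathcal F$ be a $\sigma$-field. With the help of an independent uniform variable, one can construct a copy $X^*$ of $X$ that is independent of $\mathcal F$ and satisfies $E|X-X^*|\le4L\,\alpha(\mathcal F,\sigma(X))$ (Rio, 2017, Lemma 5.2).

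Applying (F1) on the ranges $k\le2^{i+1}R$, $i\ge0$, gives for $R\ge1$
$$P\big(|S_k|>\mu(k\vee R)\text{ for some }k\big)\le C/(\mu^2R).\tag{A.1}$$

**Lemma A.1** *Under A1–A3,*
$$\max_B\frac{\|\sum_Bx_tu_t\|+\|\sum_B(x_tx_t'-Ex_tx_t')\|}{\sqrt{|B|\log T}+\nu_T}=O_P(1).\tag{A.2}$$
*Moreover, there is a sequence* $\eta\to0$ *with* $\Lambda\le\eta h\omega$ *such that the following event* $\mathcal E$ *holds w.p.a.1:*

*(E1)* $\|\sum_Bx_tu_t\|\le\eta\Lambda$ *whenever* $|B|\le6h$;

*(E2)* $\mu_{\min}(\sum_Bx_tx_t')\ge\underline c|B|/2$ *and* $\sum_B\|x_t\|^2\le C|B|$ *whenever* $|B|\ge\eta\Lambda$.

**Proof.** Under A1(ii.a), truncate each entry at $KT^{1/(2q)}$. Some observation is affected with probability at most $CK^{-2q}$, and recentering changes each sum by $O(T^{1/(2q)})$. Apply (F2) with $x=K'(\sqrt{|B|\log T}+\nu_T)$ and $K'$ large, and sum over the at most $T^2$ intervals. Under A1(ii.b), use (F3) in the same way. Very short sums may be padded with zeros. This proves (A.2).

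By A3, $\sqrt{h\log T}+\nu_T=o(\Lambda)$, and $\nu_T\ge\log T$. So (E1) and (E2) follow from (A.2) and A2 if $\eta\to0$ slowly enough. ■

**Lemma A.2** *Suppose* $\mathrm{Var}(\sum_B\zeta_t)\le\{\sigma^2+\psi(|B|)\}|B|$ *for all* $B$, *with* $\sigma^2$ *in a fixed compact subset of* $(0,\infty)$. *For* $\epsilon\in(0,1)$ *and* $0<\varsigma<2q-2$ *there are* $\mu_0$ *and* $C$ *such that, for* $0<\mu\le\mu_0$ *and* $x\ge0$,
$$P\Big(\max_k(S_k-\mu k)>x\Big)\le Ce^{-2(1-\epsilon)\mu x/\sigma^2}+C\mu^\varsigma .$$

**Proof.** We may assume $x\ge1/\mu$, since otherwise the bound is trivial for large $C$. Choose $\chi>0$ with $2q(1-\chi)-2-\chi\ge\varsigma$. Order symbols refer to $\mu\to0$.

*Step 1: the range $k\le n=\mu^{-2-\chi}$.* Truncate $\zeta_t$ at $M=\mu^{-1+\chi}$ and recenter. The truncation matters with probability at most $CnM^{-2q}\le C\mu^\varsigma$. Each mean moves by $O(M^{1-2q})=o(\mu)$. The removed part is $o(1)$ in $L^{q+1}$, so by Davydov's inequality its sum over $B$ has variance $o(|B|)$.

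Divide time into alternating long and short blocks, of lengths $\ell=\lceil\mu^{-\chi/2}\rceil$ and $\ell'=\lceil\mu^{-\chi/4}\rceil$. Any sum of truncated variables within a block is $O(\ell M)=o(1/\mu)$. Long block sums have variance at most $(\sigma^2+o(1))\ell$, and short ones have variance $o(\ell)$.

Repeated use of (F4) replaces the long block sums by independent copies $X_i$. Separately, it replaces the short ones by independent copies $X_i'$. The total expected error is $O(nM\rho^{\ell'})$, so the error exceeds 1 with probability $O(\mu^\varsigma)$.

Put $\epsilon'=\epsilon/5$. Outside the exceptional events, $S_k-\mu k>x$ implies, for some $i$, either
$$\sum_{l\le i}X_l-(1-2\epsilon')\mu i\ell>(1-2\epsilon')x\qquad\text{or}\qquad\sum_{l\le i}X_l'-\epsilon'\mu i\ell>\epsilon'x .$$
For $\theta=O(\mu)$ we have $\log Ee^{\theta X_l}\le(1+o(1))\theta^2\mathrm{Var}(X_l)/2$, and likewise for $X_l'$. Use the maximal inequality for nonnegative supermartingales, with $\theta=2(1-3\epsilon')\mu/\sigma^2$ for the first event and $\theta=2\mu/(\epsilon'\sigma^2)$ for the second. Each event has probability at most $e^{-2(1-\epsilon)\mu x/\sigma^2}$.

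*Step 2: the range $k>n$.* Put $\mu_i=2^{-i}\mu$ and $n_i=\mu_i^{-2-\chi}$. Apply Step 1 with drift $\mu_{i+1}$ and $x=\mu_{i+1}n_i$. Since $\mu_{i+1}^2n_i=\mu_i^{-\chi}/4$, we get $S_k\le2\mu_{i+1}k\le\mu k$ for all $n_i<k\le n_{i+1}$, except with probability $C\mu_i^\varsigma$. Sum over $i\ge0$. ■

The next two lemmas are deterministic. Put
$$e_t=\hat\beta_t-\beta_t^0,\qquad\hat\theta_t=\hat\beta_t-\hat\beta_{t-1},\qquad z_t=\sum_{i=t}^Tx_i(y_i-x_i'\hat\beta_i).$$
The optimality conditions of the GFL (QS, Lemma A.1) give $z_1=z_{T+1}=0$ and
$$\|z_t\|\le\Lambda,\qquad z_t=\Lambda\hat\theta_t/\|\hat\theta_t\|\ \text{ if }\hat\theta_t\ne0.\tag{A.3}$$
Also $z_{t+1}-z_t=x_tx_t'e_t-x_tu_t$.

Let $[s,r]$ have length at most $6h$. Let $V=\sum_{t=s+1}^r\|\hat\theta_t\|$, and let $D$ be the same sum for $\beta_t^0$. Summation by parts and (A.3) give
$$\sum_{t=s}^re_t'(z_{t+1}-z_t)\le e_r'z_{r+1}-e_s'z_s-\Lambda V+\Lambda D.$$
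On $\mathcal E$, summation by parts also gives $\sum_{t=s}^re_t'x_tu_t\le\eta\Lambda(\|e_s\|+V+D)$. Hence
$$\sum_{t=s}^r(x_t'e_t)^2+(1-\eta)\Lambda V\le(1+\eta)\Lambda D+\|e_s\|\|z_s\|+\|e_r\|\|z_{r+1}\|+\eta\Lambda\|e_s\|.\tag{A.4}$$

**Lemma A.3** *On* $\mathcal E$, *for large* $T$:

*(i)* $\|e_t\|\le C\Lambda/h$ *whenever* $|t-T_j^0|\ge h$ *for all* $j$.

*(ii)* $\tilde m=m^0$, *and* $T_j^0-3h<a_j\le T_j^0-h$ *and* $T_j^0+h\le b_j<T_j^0+3h$ *for all* $j$.

**Proof.** (i) We use the point-selection device familiar from interior estimates for elliptic equations. Define
$$L_t=\min\Big\{h,\ \min_j\big(\Lambda/J_j+|t-T_j^0|\big)\Big\}.$$
This function is 1-Lipschitz and at least $\Lambda/C$. Let $t^*$ maximize $L_t\|e_t\|$, and write $L=L_{t^*}$, $M=\|e_{t^*}\|$ and $K=LM/\Lambda$. It suffices to bound $K$, so assume $K\ge1$.

On $\mathcal W=\{t:|t-t^*|\le L/2\}\cap[1,T]$ we have $L_t\ge L/2$, and so $\|e_t\|\le2M$. The window contains at most one break. If it contains $T_j^0$, then $L\le\Lambda/J_j+L/2$, so in all cases $D\le2M/K$. By (A.4),
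$$\sum_{t\in\mathcal W}(x_t'e_t)^2\le CLM^2/K,$$
and the total variation of $e_t$ on $\mathcal W$ is at most $CM$.

Fix an integer $n$. Suppose $t^*+L/2\le T$, and take $n$ disjoint intervals of length $\ell=\lfloor L/(2n)\rfloor$ in $(t^*,t^*+L/2]$. For large $T$, $\ell\ge\max\{\eta\Lambda,L/(4n)\}$. On one of them, $B$, the sum of $(x_t'e_t)^2$ is at most $CLM^2/(nK)$ and the variation of $e_t$ is at most $CM/n$. For $r\in B$, (E2) gives
$$(\underline c\ell/2)^{1/2}\|e_r\|\le\Big\{\sum_{t\in B}(x_t'e_r)^2\Big\}^{1/2}\le CM\{L/(nK)\}^{1/2}+C\ell^{1/2}M/n .$$
Thus $\|e_r\|\le CM(K^{-1/2}+n^{-1})$, with $C$ independent of $n$. If instead $t^*+L/2>T$, take $r=T$, so that $z_{r+1}=0$. Choose $s\le t^*$ in the same way on the left.

Now (A.4) on $[s,r]$ gives $V\le CM(K^{-1/2}+n^{-1}+\eta)$. Since $L\le T/10$, at least one of $s,r$ was chosen by the first method. The error at that point, plus $V+D$, is at least $M$. Therefore
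$$1\le C(K^{-1/2}+n^{-1}+\eta).$$
Taking $n$ and then $T$ large bounds $K$.

(ii) We have $\Lambda/h\le\eta\omega$ and $J_j\ge2\omega$. By (i), the set defined in the counting step contains every $T_j^0$ and no point at distance $2h$ or more from all breaks. Since $I_{\min}\ge10h$, there is exactly one cluster around each break. The bounds on $a_j$ and $b_j$ follow. ■

For the last lemma, fix $j$, drop it from the notation, and move the origin of time to $T_j^0$. Put
$$w=d/J,\qquad\xi_t=(w'x_t)^2,\qquad\iota_t=\mathbf 1\{t\ge0\}.$$
Write $\Sigma_kf_t$ for $\sum_{t=0}^{k-1}f_t$ if $k\ge0$, and for $-\sum_{t=k}^{-1}f_t$ if $k<0$. Define
$$U(k)=\Sigma_kx_tu_t,\qquad Y_c(k)=\Sigma_k\xi_t(c-\iota_t)-w'U(k)/J .$$
Let $c_0=\varrho\underline c/8$. Call $R\ge\ell_0\vee1$ *admissible* if, for all $|k|\le3h$,
$$\|U(k)\|\le c_0J(|k|\vee R),\qquad\|\Sigma_k(x_tx_t'-Ex_tx_t')\|\le c_0(|k|\vee R).$$
Given numbers $\kappa_\pm\in(0,C]$, let $\kappa_t=\kappa_+$ for $t\ge0$ and $\kappa_t=\kappa_-$ for $t<0$. Put
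$$\Gamma=\max_{|k|\le R\wedge3h}|\Sigma_k(\xi_t-\kappa_t)|,\qquad\delta=\eta^{1/3}.$$

**Lemma A.4** *On* $\mathcal E$, *for large* $T$, *the following hold for every* $j$ *and every admissible* $R$.

*(i)* $|\bar T|\le R$.

*(ii) For either choice of sign,*
$$\pm(1-2\varrho)\kappa_\pm\bar T\le\max_{0\le k\le3h}\{-w'U(\pm k)/J-\varrho\kappa_\pm k\}+C(\Gamma+\delta R).$$

*(iii) If* $\kappa_+=\kappa_-=\kappa$ *and* $R\le h$, *then*
$$\Big|(1-2\varrho)\kappa\bar T-\max_{|k|\le R}Y_{1-\varrho}(k)+\max_{|k|\le R}Y_\varrho(k)\Big|\le C(\Gamma+\delta R).$$

**Proof.** *Step 1: the fitted path is almost straight.* By Lemma A.3, $\|e_a\|+\|e_b\|\le C\eta J$, so $\|\hat d-d\|\le C\eta J$. By (A.4) on $[a,b]$, $V\le(1+C\eta)J$. With $\hat w=\hat d/\|\hat d\|$,
$$\sum_{t=a+1}^b\big(\|\hat\theta_t\|-\hat w'\hat\theta_t\big)=V-\|\hat d\|\le C\eta J.\tag{A.5}$$
Put
$$g_t=\hat w'(\hat\beta_t-\hat\beta_a)/\|\hat d\|,\qquad G_t=\min\{1,\max_{a\le s\le t}g_s\}.$$
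Then $G_t$ is nondecreasing with values in $[0,1]$, and $G_t\ge c$ if and only if $t\ge\hat\tau(c)$. By (A.5), the total decrease of $g_t$ is at most $C\eta$. Since $g_b=1$, this gives $|g_t-G_t|\le C\eta$.

The part of $\hat\theta_t$ orthogonal to $\hat w$ has squared norm at most $2\|\hat\theta_t\|(\|\hat\theta_t\|-\hat w'\hat\theta_t)$. By the Cauchy–Schwarz inequality and (A.5), the norms of these parts sum to at most $C\eta^{1/2}J$. Hence
$$\|e_t-(G_t-\iota_t)d\|\le C\delta J\qquad(a\le t\le b).\tag{A.6}$$

*Step 2: most levels are crossed in the right direction.* Let $\mathbf n(c)$ be the unit vector in the direction of $\hat\theta_{\hat\tau(c)}$. The set $\{c:\hat\tau(c)=t\}$ has measure at most $\|\hat\theta_t\|/\|\hat d\|$. So (A.5) gives
$$\int_0^1\|\mathbf n(c)-\hat w\|^2dc\le C\eta=C\delta^3 .$$
For a suitable constant $C_1$, every subinterval of $(0,1)$ of length $\delta$ therefore contains a level $c$ with $\|\mathbf n(c)-w\|\le C_1\delta$. Call such a level *regular*.

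*Step 3: regular levels give approximate maximizers.* For $a\le k\le b$ define
$$F(k)=\Sigma_k\xi_t(G_t-\iota_t)-w'U(k)/J,\qquad N(k)=\big|\Sigma_k\|x_t\|^2\big|+\|U(k)\|/J .$$
Admissibility gives $N(k)\le C(|k|\vee R)$. Let $c$ be regular and $s=\hat\tau(c)$. Since $z_k-z_0=\Sigma_kx_tx_t'e_t-U(k)$, (A.6) yields
$$|\mathbf n(c)'(z_k-z_0)/J-F(k)|\le C\delta N(k).$$
By (A.3), $\mathbf n(c)'z_k\le\Lambda=\mathbf n(c)'z_s$. Thus
$$F(s)\ge F(k)-C\delta\{N(s)+N(k)\}.\tag{A.7}$$
The function $Y_c(k)-F(k)=\Sigma_k\xi_t(c-G_t)$ is maximized at $k=s$. Consequently
$$Y_c(s)\ge Y_c(k)-C\delta\{N(s)+N(k)\}.\tag{A.8}$$

*Step 4: proof of (i).* Choose regular levels $c_1\in[\varrho-\delta,\varrho]$ and $c_2\in[1-\varrho,1-\varrho+\delta]$, and put $s_i=\hat\tau(c_i)$. For large $T$ both levels lie in $[\varrho/2,1-\varrho/2]$. If $|s_i|>R$, then A2 and admissibility give
$$Y_{c_i}(s_i)\le-\tfrac12\varrho(\underline c-c_0)|s_i|+c_0|s_i|\le-\tfrac14\varrho\underline c|s_i|.$$
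But (A.8) with $k=0$ gives $Y_{c_i}(s_i)\ge-C\delta|s_i|$, which is a contradiction for large $T$. So $|s_i|\le R$. Since $\hat\tau$ is nondecreasing, $|\hat\tau(c)|\le R$ on $[c_1,c_2]$, and (i) follows.

*Step 5: proof of (ii).* Define
$$H(c)=\sum_{0\le t\le b}(c-G_t)^++\sum_{a\le t<0}(G_t-c)^+=\Sigma_{\hat\tau(c)}(c-G_t).$$
The first sum equals $\int_0^c\hat\tau(c')^+dc'$ and the second equals $\int_c^1(-\hat\tau(c'))^+dc'$. Hence
$$H(c_2)-H(c_1)=\int_{c_1}^{c_2}\hat\tau(c)\,dc,\qquad-H(c_1)\le(1-2\varrho)\bar T\le H(c_2).\tag{A.9}$$
The weights $|c_i-G_t|$ lie in $[0,1]$ and are nonincreasing as $t$ moves from the origin towards $s_i$. Summation by parts therefore gives
$$\big|\kappa_\pm H(c_i)-Y_{c_i}(s_i)+F(s_i)\big|\le\Gamma,\tag{A.10}$$
where the sign is that of $s_i$.

If $s_2\le0$, then $\bar T\le0$ and the upper sign in (ii) is trivial. If $s_2>0$, (A.7) with $k=0$ gives $F(s_2)\ge-C\delta R$. Also
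$$Y_{c_2}(s_2)\le-w'U(s_2)/J-\varrho\kappa_+s_2+\Gamma+C\delta R .$$
Together with (A.9) and (A.10), these prove (ii) for the upper sign. The same argument with $c_1$ and $s_1<0$ proves it for the lower sign.

*Step 6: proof of (iii).* By (A.7), $|F(s_1)-F(s_2)|\le C\delta R$. By (A.8), $Y_{c_i}(s_i)$ is within $C\delta R$ of $\max_{|k|\le R}Y_{c_i}(k)$. Replacing $(c_1,c_2)$ by $(\varrho,1-\varrho)$ changes these maxima, and the integral in (A.9), by at most $C\delta R$. Now subtract the two instances of (A.10). ■

## B Proof of Theorem 3.1

Part (i) follows from Lemmas A.1 and A.3(ii).

For (ii), (A.1) and $J_{\max}=O(1)$ show that, for large $K$, $R=KJ_j^{-2}$ is admissible for break $j$ with probability at least $1-C/K$. Lemma A.4(i) gives the first claim. By (A.2), the radii $K(J_j^{-2}\log T+J_j^{-1}\nu_T)$ are admissible for all breaks at once, with probability close to one when $K$ is large. This gives the second claim.

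For (iii), consider the end of regime $j$ at a break of size $J$. By (ii), the estimated and true regimes differ there by $O_P(J^{-2})$ observations. These change $\sum x_tx_t'$ by $O_P(J^{-2})$. By (F1), they change the score $\sum x_t(y_t-x_t'\alpha_j^0)$ by $O_P(J^{-1})$. A3 implies $I_{\min}J_{\min}^2\to\infty$, so the two changes are $o_P(I_j^0)$ and $o_P((I_j^0)^{1/2})$. On the true regime, the Gram matrix has smallest eigenvalue at least $\underline cI_j^0/2$ w.p.a.1, and the score is $O_P((I_j^0)^{1/2})$. Both claims follow. ■

## C Proof of Theorem 3.2

Fix $j$ and put $y=r_j/v_j$. We show that, for large $T$ and uniformly in $j$ and $y$,
$$P\big(\mathcal E,\ |\tilde T_j-T_j^0|>(1+\epsilon)v_jy\big)\le C_\epsilon e^{-\vartheta y}+C_\epsilon J_j^\varsigma,\tag{C.1}$$
where the last term is absent under A5(b). Summing over $j$ and using Lemmas A.1 and A.3(ii) then proves the first assertion. The second follows by taking $r_j=(4+\epsilon)v_j\log m^0$. By enlarging $C_\epsilon$, we may assume that $y$ exceeds any constant depending on $\epsilon$.

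Suppose A5(a) holds, so that $J_{\max}\to0$. Let $R=Ky/J^2$, $\kappa_+=w'\Psi_{j+1}w$ and $\kappa_-=w'\Psi_jw$. Apply Lemma A.2 to each centered entry of $\pm x_tu_t$ and $\pm x_tx_t'$, in both directions from the break. Take $\mu=c_0J/(2p)$, $x=\mu R$, and $\sigma^2$ a large constant. For a sufficiently large constant $K$, except with probability $Ce^{-y}+CJ^\varsigma$,
$$\max\big\{\|U(k)\|,\ \|\Sigma_k(x_tx_t'-Ex_tx_t')\|\big\}\le c_0J(|k|\vee R)\qquad(|k|\le3h).$$
Then $R$ is admissible, and by A4
$$\Gamma\le c_0JR+\max_{1\le k\le R}k\psi(k)=o(R).$$
This holds uniformly because $R\ge K/J_{\max}^2\to\infty$.

Since $R\le Cv_jy$, the remainder in Lemma A.4(ii) and the rounding of $\bar T$ together contribute at most $\epsilon v_jy/2$ to the dating error. Hence $\tilde T_j-T_j^0>(1+\epsilon)v_jy$ forces
$$\max_{0\le k\le3h}\{-w'U(k)-\varrho\kappa_+Jk\}>(1-2\varrho)\kappa_+J(1+\epsilon/2)v_jy .$$
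Apply Lemma A.2 to $\zeta_t=-w'x_tu_t$, with $\sigma^2=w'\Phi_{j+1}w$, $\mu=\varrho\kappa_+J$, and $x$ equal to the right-hand side. Since $v_j\ge\sigma^2/(\kappa_+J)^2$,
$$2\mu x/\sigma^2\ge(1+\epsilon/2)\vartheta y .$$
With a small enough $\epsilon$ in that lemma, the probability is at most $C_\epsilon e^{-\vartheta y}+C_\epsilon J^\varsigma$. The lower tail is treated in the same way with $\kappa_-$ and $\Phi_j$. This proves (C.1).

Under A5(b), $\Gamma=0$ and the second admissibility condition is trivial. The Gaussian exponential martingale gives $P(\max_k(S_k-\mu k)>x)\le e^{-2\mu x/\sigma^2}$ for every $\mu>0$, and this replaces Lemma A.2. Rounding is negligible because $v_j$ is bounded away from zero and $y$ is large. The rest of the argument is unchanged. ■

## D Proof of Theorem 3.3

(i) Let $k_j=\lfloor r_j\rfloor+1$, and draw $T_j^0=T_j^*\pm k_j$ with independent fair signs. An estimate within $r_j$ of $T_j^0$ reveals the $j$-th sign. The data on the disjoint windows $[T_j^*-k_j,T_j^*+k_j)$ are independent across $j$. Each window depends only on its own sign, and the other data are uninformative. The probability of finding all the signs is therefore at most $\prod_j(1-\pi_j)$, where $\pi_j$ is the Bayes error in window $j$.

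Conditioning on the regressors gives
$$\pi_j=E\,\mathcal Q\Big(\frac1{2\sigma}\Big\{\sum_t(x_t'd_j)^2\Big\}^{1/2}\Big),$$
where the sum has $2k_j$ terms. The function $s\mapsto\mathcal Q(\sqrt s/2)$ is convex, so Jensen's inequality gives $\pi_j\ge\mathcal Q(\sqrt{k_j/(2v_j)})$. Some choice of signs does no better than the average, which proves (i).

(ii) The errors $\check T_j-T_j^0$ are independent across $j$. It suffices to show, for some $c>0$ and uniformly in $j$, that
$$P\big(\check T_j-T_j^0>(8-\epsilon)v_j\log m^0\big)\ge(m^0)^{-1+c}.$$
We may assume $\epsilon<1$. Move the origin to $T_j^0$ and drop $j$. Let $n=\lceil(8-\epsilon/2)v\log m^0\rceil$, which is less than $h$ for large $T$. Fix a small $\chi\in(0,1/2)$. Let $P^*$ be the law under which the conditional mean of $u_t$ is shifted to $-(1/2+\chi)x_t'd$ for $0\le t<n$.

Let $\mathcal L(k)$ be the log likelihood of the date $k$. Under $P^*$ its increments are independent, with variances at most $C/v$. Their means are $1/(2v)$ before 0, $\chi/v$ between 0 and $n$, and $-1/(2v)$ from $n$ on. Apply Kolmogorov's inequality on dyadic ranges, as in (A.1). With $P^*$-probability at least $3/4$,
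$$\mathcal L(k)-\mathcal L(n)\le C-\frac{\chi|k-n|}{2v}\ \text{ for all }k,\qquad\mathcal L(k)-\mathcal L(n)\ge-C\ \text{ for }n-v\le k\le n,$$
where $C$ depends on $\chi$.

On this event the maximizer of $\mathcal L$ is within $Cv$ of $n$. So is the posterior mean, because
$$\sum_k|k-n|e^{\mathcal L(k)-\mathcal L(n)}\le Cv^2,\qquad\sum_ke^{\mathcal L(k)-\mathcal L(n)}\ge v/C.$$

Under $P^*$, $\log(dP^*/dP)$ has mean $(1/2+\chi)^2n/(2v)$ and variance at most $Cn/v$. For large $T$ it is therefore at most $(1/2+2\chi)^2n/(2v)$ with probability at least $3/4$. Hence
$$P(|\check T-n|\le Cv)\ge\tfrac12\exp\{-(1/2+2\chi)^2n/(2v)\}.$$
For small $\chi$, the right-hand side is at least $(m^0)^{-1+c}$ for some $c>0$. Finally, $n-Cv>(8-\epsilon)v\log m^0$ for large $T$. ■

## E Proof of Theorem 3.4

*Convergence.* Use the notation of Lemma A.4, with $\kappa=w'\Psi_jw$, $\sigma^2=w'\Phi_jw$ and $R=Kv$ for a large fixed $K$. Then $v=(1+o(1))\sigma^2/(\kappa J)^2\to\infty$, and $R\le h$ for large $T$. By (A.1), $R$ is admissible with probability at least $1-C/K$. By (F1) and A4, $\Gamma=o_P(v)$.

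Apply the truncation, blocking and coupling in Step 1 of Lemma A.2, with $\mu=J$, to $w'x_tu_t$ on $[-R,R]$. Up to a uniform error $o_P(1/J)$, the partial sums become sums of independent centered long-block variables, each bounded by $o(1/J)$. By A4, these have variance $(\sigma^2+o(1))\ell$, apart from at most one negligible block that contains the origin. Donsker's theorem for triangular arrays now gives
$$Y_c(\lfloor vs\rfloor)/(\kappa v)\Rightarrow W(s)+cs-s^+\qquad\text{on }[-K,K],$$
jointly for $c=\varrho$ and $c=1-\varrho$. Use Lemma A.4(iii) and the continuous mapping theorem, and then let $K\to\infty$.

*Tail.* For $\mu>0$ put
$$A_\mu=\sup_{s\ge0}\{W(s)-\mu s\},\qquad A_\mu'=\sup_{s\ge0}\{W(-s)-\mu s\}.$$
The two families are independent and identically distributed, and $A_\mu$ is exponential with rate $2\mu$. We have
$$\mathcal M(1-\varrho)=A_\varrho\vee A'_{1-\varrho},\qquad\mathcal M(\varrho)=A_{1-\varrho}\vee A'_\varrho,$$
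so $\Xi_\varrho$ is symmetric. Write $\Delta=1-2\varrho$. Since $A'_{1-\varrho}\le A'_\varrho$,
$$Z:=\Delta\,\Xi_\varrho^+=\big(A_\varrho-A_{1-\varrho}\vee A'_\varrho\big)^+\le(A_\varrho-A'_\varrho)^+.$$
Thus $P(\Xi_\varrho>x)\le\frac12e^{-2\varrho\Delta x}$, which gives the tail bound.

*Variance.* By Groeneboom (1983), the slopes $\mu_i$ and durations $\ell_i$ of the linear pieces of the concave majorant of $W$ on $[0,\infty)$ form a Poisson process. Its intensity on $(0,\infty)^2$ is $(2\pi\ell)^{-1/2}e^{-\mu^2\ell/2}\,d\mu\,d\ell$. Also $A_\mu=\sum_i\ell_i(\mu_i-\mu)^+$.

Put $\bar\varrho=1-\varrho$, $A=A_{\bar\varrho}$ and $D=A_\varrho-A$. For $\theta,\phi\ge0$ we have $\theta D+\phi A=\sum_i\ell_if(\mu_i)$, where
$$f(\mu)=\theta(\mu\wedge\bar\varrho-\varrho)^++\phi(\mu-\bar\varrho)^+.$$
Campbell's formula gives
$$Ee^{-\theta D-\phi A}=\exp\Big\{-\int_\varrho^\infty\Big(\frac1\mu-\frac1{\sqrt{\mu^2+2f(\mu)}}\Big)d\mu\Big\}.$$
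On each piece where $f$ is linear, the second term has antiderivative $\log(\mu+f'+\sqrt{\mu^2+2f})$. With $r=(\bar\varrho^2+2\theta\Delta)^{1/2}$, this yields
$$Ee^{-\theta D-\phi A}=\frac{2\varrho\,(\bar\varrho+\theta+r)}{(2\varrho+\theta)(\bar\varrho+\phi+r)}=\frac{2\varrho\,(r+\bar\varrho)}{(r-\bar\varrho+2\varrho)(r+\bar\varrho+\phi)} .$$
Evaluating and differentiating gives
$$Ee^{-2\varrho A}=\bar\varrho,\qquad Ee^{-2\varrho(A+D)}=\frac12,\qquad ED^2=\frac{\Delta^2}{2\varrho^2\bar\varrho^3},\qquad E[De^{-2\varrho A}]=\frac{\Delta^2}{2\varrho\bar\varrho}+\frac\Delta2 .$$

Now $Z=(D-(A'_\varrho-A)^+)^+$, where $A'_\varrho$ is exponential with rate $2\varrho$ and independent of $(A,D)$. By lack of memory,
$$E[Z^2\mid A,D]=D^2+e^{-2\varrho A}\Big\{-\frac D\varrho+\frac{1-e^{-2\varrho D}}{2\varrho^2}\Big\}.$$
Taking expectations,
$$EZ^2=\frac{\Delta^2}{2\varrho^2}\Big\{\frac1{\bar\varrho^3}-\frac1{\bar\varrho}+\frac12\Big\}.$$
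By symmetry $E\,\Xi_\varrho^2=2EZ^2/\Delta^2$, which is the stated formula. ■
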